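\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^{*}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\crit}{\textup{\texttt{HJ-CRIT}}}
\newcommand{\hjmin}{\textup{\texttt{HJ-MIN}}}
\newcommand{\taylor}{\textup{\texttt{TAYLOR}}}
\newcommand{\laurent}{\textup{\texttt{LAURENT}}}
\newcommand{\track}{\textup{\texttt{TRACK}}}
\newcommand{\adv}{\textup{\texttt{ADVANCE}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
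\newtheorem{dfn}[thm]{Definition}

\title{Certifying nonnegativity of integer polynomials\\ with expected arithmetic cost linear in the B\'ezout number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a Las Vegas algorithm that decides whether an integer polynomial in $n$ variables, of degree at most $d$ (with $d\ge4$ even), is nonnegative on $\RR^n$. It returns a certificate or a rational witness point. Its expected number of arithmetic operations and comparisons is the B\'ezout number $(d-1)^n$ times a polynomial in $d$ and the input size. The infimum need not be attained, and the gradient ideal may have any dimension. With an extra factor polynomial in $\log L$, the same arithmetic bound suffices to decide whether the infimum is finite and to compute it to $L$ bits.

In the bit model, we minimize any such polynomial up to the error $2^{-L}(1+\sum_i x_i^d)$, or show that it is unbounded below, in expected time $(d-1)^nL$ times a factor of the same kind. Under the randomized Strong Exponential Time Hypothesis, no fixed power of $(d-1)^n$ below the first suffices for this task in all degrees. For the exact decision of nonnegativity, our bit bound is quadratic in the B\'ezout number.

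The algorithm follows all critical points of a random Hanzon--Jibetean perturbation as its size tends to zero. The work caused by a branch point grows with the logarithm of the inverse perturbation size, and a height argument shows that the number of branch points decreases at the same rate.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} nonnegative polynomials, certificates, global optimization, perturbations, homotopy continuation, B\'ezout number, complexity

\medskip
\noindent\textbf{AMS subject classifications:} 14Q30, 14Q20, 65H14, 68W30, 90C23

\tableofcontents

\section{Introduction}

A polynomial of degree $d$ in $n$ variables has at most
\[
D:=(d-1)^n
\]
isolated complex critical points, and a generic one has exactly that many. Most exact methods for deciding and certifying nonnegativity work with these points, so $D$ is the natural measure of their cost. Ideally, one would spend a polynomial amount of work on each critical point. The known algorithms use a higher power of $D$, and the power increases when the infimum is not attained or the critical locus is singular or of positive dimension.

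\begin{center}
We show that, for every integer polynomial, a polynomial number of arithmetic operations for each of the $D$ critical points of a random perturbation is enough to decide and certify nonnegativity.
\end{center}

\paragraph{Prior works}
The critical point method decides nonnegativity in $d^{\OO(n)}$ arithmetic operations; see \cite{BPR06}. Explicit exponents come from probabilistic algorithms. Safey El Din \cite{Saf08} computes the infimum over $\RR^n$ in $\OO(n^7d^{4n})$ operations. Greuet and Safey El Din \cite{GS14} optimize over regular algebraic sets at a cost essentially cubic in a B\'ezout bound. The nonsingular solutions of a square system can be parametrized at a cost quadratic in the B\'ezout bound \cite{GLS01,SS18}; the subsequent root isolation in \cite{SS18} has cubic bit cost.

Certificates in the form of sums of squares modulo the gradient ideal go back to Nie, Demmel and Sturmfels \cite{NDS06}; see \cite{MSV23} for a rational version. Our starting point is the work of Bender, Kozhasov, Tsigaridas and Zhu \cite{BKTZ25}. They remove all assumptions on the infimum and the gradient ideal by combining a stereographic transformation with the perturbation of Hanzon and Jibetean \cite{HJ03}. The perturbation parameter has exponentially many bits. Their Monte Carlo algorithm uses $\widetilde{\OO}(e^{2(\omega+1)n}(d+1)^{(\omega+2)n}\tau)$ bit operations, where $\tau$ is the coefficient bitsize and $\omega$ is the exponent of matrix multiplication. They identify the smallness of the parameter as the main drawback of the method. Perturbations that produce an actual sum of squares have also been made effective \cite{KMS26}, with degrees polynomial in the inverse of the parameter.

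Parrilo and Sturmfels \cite{PS03} considered homotopy continuation for global minimization. A path of a suitable homotopy can be followed in polynomial time \emph{on average} \cite{SS94,BP11,BC11,Lai17}. For a given input, the bounds of B\"urgisser and Cucker \cite[Thms.~3.5 and 3.7]{BC11} are polynomial in the condition number, or in the inverse size of a random perturbation. In the exact decision problem these quantities can be infinite or doubly exponential in $n$. We know of no published bound linear in $D$ for deciding nonnegativity of arbitrary integer polynomials.

\paragraph{Our contributions}
Let $f\in\ZZ[X_1,\dots,X_n]$ have degree at most $d$, with $d\ge4$ even, at most $T$ terms, and coefficient $1$-norm at most $2^\tau$. Put $\Theta:=1+\sum_iX_i^d$. The notation $\Os$ omits factors polynomial in $n$, $d$, $\tau$ and the \emph{logarithm} of the precision parameter $L$. All our algorithms are Las Vegas, and all costs are expected costs.

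\smallskip
\noindent\emph{Nonnegativity and the infimum.} We decide whether $f\ge0$ on $\RR^n$ in
\[
\Os(TD)\quad\text{arithmetic operations}
\]
(Thm.~\ref{thm:nonneg}). The output is a rational point where $f<0$, or a certificate that can be checked deterministically within the same bound. At the same arithmetic cost we decide whether $\inf f$ is finite and, if so, compute it to $L$ bits, whether or not it is attained (Thm.~\ref{thm:inf}). For quartics the cost is $3^n$ times a polynomial. So is the arithmetic cost of deciding whether any number of integer quadratic forms have a common nontrivial real zero (Cor.~\ref{cor:sphere}).

\smallskip
\noindent\emph{Bit complexity.} Given $L$, in
\[
\Os(TDL)\quad\text{bit operations}
\]
we find either a direction in which $f$ tends to $-\infty$, or a point $p\in\QQ^n$ and a certificate that
\begin{equation}\label{eq:goal}
f(p)\le f(x)+2^{-L}\Theta(x)\qquad\text{for all }x\in\RR^n
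\end{equation}
(Thm.~\ref{thm:min}). If $f$ has a global minimizer in a known ball, this approximates its minimum in time linear in $D$ and quasi-linear in the precision. Under the randomized Strong Exponential Time Hypothesis, $D$ cannot be replaced here by $D^{1-\eta}$ with $\eta>0$ independent of $d$ (Thm.~\ref{thm:seth}). The exact decision uses $L=\Os(D)$, and so $\Os(TD^2)$ bit operations.

\smallskip
\noindent\emph{Method.} We follow the critical points of $f+e^{-w}g$, where $g$ is a random perturbation of Hanzon--Jibetean type with short coefficients. Call $\Re w$ the depth. A Taylor step at depth $k$ needs $\Os(k)$ terms, and the final depth is about $D$. Thus even one such step for each path would be too expensive. Three facts remove the difficulty.
\begin{enumerate}
\item Since $f$ and $g$ have small height, the total ramification beyond depth $k$ is $\Os(D/k)$.
\item On an unramified annulus, discrete Fourier transforms increase the depth by a constant factor at polynomial cost per path.
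\item Elsewhere, one Taylor expansion in $w$ serves many paths. The expansions can be arranged so that each branch point is charged only polynomially many of them, per unit of ramification.
\end{enumerate}
The factors $k$ and $1/k$ then cancel.

Several ingredients are known. The second fact is a quantitative form of the Cauchy endgame of Morgan, Sommese and Wampler \cite{MSW91}. Validated Taylor steps appear in \cite{Hoe11,GL24}, and step sizes governed by the nearest singularity in \cite{TVV20}. For one polynomial in one variable, Kim, Martens and Sutherland \cite{KMS18} charge the steps of path lifting to the nearest ramification point. The first fact is in the spirit of aggregate separation bounds \cite{EMT20}. Certifying a full list of solutions by counting them is standard \cite{HS12}.

\smallskip
\noindent\emph{Scope.} Integrality is essential: even the arithmetic count depends on $\tau$. Our dependence on $\tau$ is polynomial, whereas that of \cite{BKTZ25} is quasi-linear. For dense polynomials of large degree in few variables, $T$ is comparable to $D$. Finally, our certificates are lists of rational inequalities rather than sum of squares identities.

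\paragraph{Organization}
Sec.~\ref{sec:prelim} collects the tools. Sec.~\ref{sec:pert} introduces the random perturbation, and Sec.~\ref{sec:curve} studies its curve of critical points. Sec.~\ref{sec:alg} describes the algorithms and Sec.~\ref{sec:cost} bounds their cost. Sec.~\ref{sec:lower} proves the lower bound.

\paragraph{Notations}
Throughout, $d\ge4$ is even and $\lg=\log_2$. We write $\|\cdot\|$ for the maximum norm on vectors and the induced norm on matrices, and $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$. An integer polynomial has \emph{size $(d,T,\tau)$}, where $T,\tau\ge1$ are integers, if it has degree at most $d$, at most $T$ terms, and $\|f\|_1\le2^\tau$. Its homogeneous part of degree $d$, possibly zero, is $f^{(d)}$, and its Hessian is $\nabla^2f$. When the precision parameter is called $s$, the notation $\Os$ omits powers of $\lg s$.

\section{Preliminaries}\label{sec:prelim}

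\subsection{Models of computation}

An \emph{arithmetic operation} is an addition, subtraction, multiplication, division or comparison of rational numbers, or the drawing of a random bit. Rounding and integer parts are not available in this model. In the bit model we run the same algorithms and round to a working precision. We use the following subroutines, for data bounded by $2^P$ and error $2^{-P}$. The costs omit powers of $\lg(NP)$.
\begin{itemize}
\item A product of polynomials of degree $N$, or a discrete Fourier transform of any length $N$, costs $N$ arithmetic or $NP$ bit operations \cite{GG13,Blu70}.
\item Evaluating a polynomial of degree $N$ at $N$ points of the unit disk costs $N$ arithmetic \cite{GG13} or $N(N+P)$ bit operations \cite[Thm.~9]{KS13}.
\item Computing $\pi$, or $e^z$ for $|z|\le P$, costs $\OO(1)$ arithmetic or $P$ bit operations. This uses the arithmetic-geometric mean \cite{Bre76}, with Newton's method for square roots.
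\end{itemize}
To check an upper bound on a norm we replace $|z|$ by $|\Re z|+|\operatorname{Im}z|$. All our estimates leave room for the resulting factor.

\subsection{Resultants and a gap bound}

We recall the following facts from \cite[Ch.~3]{CLO05}. The resultant of forms $Q_0,\dots,Q_n$ in $X_0,\dots,X_n$, of positive degrees $d_0,\dots,d_n$, is an integer polynomial in their coefficients. It is homogeneous of degree $D_i=\prod_{j\ne i}d_j$ in the coefficients of $Q_i$, vanishes exactly when the forms have a common zero in $\PP^n$, and equals $1$ for $Q_i=X_i^{d_i}$. If the common zeros $z$ of $Q_1,\dots,Q_n$ are simple and lie in the chart $X_0=1$, then Poisson's formula says that $\Res(Q_0,\dots,Q_n)=\kappa\prod_zQ_0(z)$, where $\kappa\ne0$ depends only on $d_0$ and $Q_1,\dots,Q_n$.

The next lemma uses the generalized characteristic polynomial \cite{Can90,Qi05}.

\begin{lem}\label{lem:gap}
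\textup{(a)} We have $|\Res(Q_0,\dots,Q_n)|\le\prod_i\|Q_i\|_1^{D_i}$.

\textup{(b)} Let $f\in\ZZ[X]$ have degree at most $d$, and let $\mu=\inf_{\RR^n}f/\Theta$. If $\mu\ne0$, then $|\mu|\ge(d\|f\|_1)^{-(n+1)D}$.
\end{lem}

\begin{proof}
The polynomial $\chi(y)=\Res(yX_0^{d_0}-Q_0,\dots,yX_n^{d_n}-Q_n)$ is monic of degree $\sum D_i$. Its roots satisfy $|y|\le\max\|Q_i\|_1$, as one sees from a largest coordinate of a common zero. For (a), scale so that all $\|Q_i\|_1=1$; then $|\chi(0)|\le1$.

For (b), let $f^h$ be the homogenization of $f$ in degree $d$ and take $Q_i=\partial_if^h$. The number $\mu$ is the minimum of $f^h$ on $\{\sum_{i=0}^nx_i^d=1\}$. By the Lagrange conditions and Euler's identity, $d\mu$ is a root of $\chi$. This polynomial has degree $(n+1)D$, its roots are bounded by $d\|f\|_1$, and the product of its nonzero roots is a nonzero integer. Hence $|d\mu|\ge(d\|f\|_1)^{1-(n+1)D}$.
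\end{proof}

\subsection{Approximate critical points}\label{sec:approx}

We use a form of Krawczyk's test \cite{Kra69} with a single parameter.

\begin{dfn}\label{def:approx}
Let $B\ge12d^3$, and let $F\in\CC[X]$ have degree at most $d$ and $\|F\|_1\le B$. A pair $(x,Y)\in\CC^n\times\CC^{n\times n}$ is a \emph{$B$-approximate critical point} of $F$ if
\begin{equation}\label{eq:test}
\|x\|\le B,\qquad\|Y\|\le B,\qquad\|I-Y\nabla^2F(x)\|\le\tfrac14,\qquad\|\nabla F(x)\|\le B^{-3d}.
\end{equation}
\end{dfn}

\begin{lem}\label{lem:newton}
In this situation $F$ has exactly one critical point $\xi$ with $\|\xi-x\|\le B^{-d}$. It is nondegenerate and $\|\xi-x\|\le2B^{1-3d}$. Newton's method converges quadratically to $\xi$ from every point within $B^{-2d}$ of it. If $F,x,Y$ depend holomorphically on a parameter, then so does $\xi$.
\end{lem}

\begin{proof}
On $\{\|z\|\le B+1\}$ the Hessian has Lipschitz constant at most $d^3B(B+1)^{d-3}\le3d^3B^{d-2}$. Hence on the ball $\|z-x\|\le B^{-d}$ we have $\|I-Y\nabla^2F(z)\|\le1/2$ and $\|\nabla^2F(z)^{-1}\|\le2B$. The matrix $Y$ is invertible, and $z\mapsto z-Y\nabla F(z)$ is a $\frac12$-contraction of this ball that moves $x$ by at most $B^{1-3d}$. This gives $\xi$ as a uniform limit of iterates, and so also the last assertion. A Newton step turns an error $\epsilon\le B^{-2d}$ into an error at most $B^d\epsilon^2$.
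\end{proof}

We say that such a point $\xi$ has \emph{scale $B$}. This holds, for example, if $\|\xi\|$ and $\|\nabla^2F(\xi)^{-1}\|$ are at most $B$. We call $\xi$ \emph{known} if we hold a point of $\QQ(i)^n$ within $B^{-2d}$ of it. Then $\OO(\lg P)$ Newton steps give $\xi$ and $\nabla^2F(\xi)^{-1}$ to $P$ bits, for any $P\ge\lg B$.

Distinct critical points of scale $B$ are at least $B^{-d}/2$ apart. So we can find the repetitions in a list of at most $B$ known points by sorting. Sort by one real coordinate, cut at the gaps larger than $2B^{-2d}$, and repeat in each part with the next coordinate. Approximations of the same point are never separated, and each final part has diameter at most $3B^{1-2d}$.

\begin{dfn}
A \emph{complete list} for $F$ consists of a number $B\ge D$ and $D$ $B$-approximate critical points of $F$, with entries in $\QQ(i)$, whose associated critical points are distinct.
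\end{dfn}

By B\'ezout's inequality, the gradient variety has at most $D$ irreducible components. Thus a complete list accounts for all critical points of $F$. If $F$ is rational with $T$ terms, the list can be checked in $\Os(TD)$ arithmetic operations.

\section{Random perturbations and conditioning}\label{sec:pert}

Fix $n\ge1$ and a polynomial $f$ of size $(d,T,\tau)$. Put $m=n^2+n$ and $K=mD$. For $a\in\CC^m$, let $g_a$ be the combination with coefficients $a$ of the $m$ monomials
\[
X_i,\qquad X_j^{d-1}X_i\qquad(1\le i,j\le n).
\]
Define $c^0\in\ZZ^m$ by $g^0:=g_{c^0}=\sum_i(X_i^d-dX_i)$. The critical points of $g^0$ are the $D$ tuples of $(d-1)$-th roots of unity, and they are nondegenerate.

\subsection{The discriminant}

Let $P_1,\dots,P_n$ be the partial derivatives of $f+g_a$, homogenized in degree $d-1$. Put
\[
J=\det(\partial P_i/\partial X_j)_{1\le i,j\le n},\qquad\Delta(a)=\Res(J,P_1,\dots,P_n)\in\ZZ[a].
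\]
By Euler's identity, $J$ vanishes at every common zero of the $P_i$ with $X_0=0$. Therefore $\Delta(a)\ne0$ exactly when the gradient system has no solution at infinity and only nondegenerate solutions in $\CC^n$. In that case there are exactly $D$ of them. This holds for $a=tc^0$ with $t$ large, so $\Delta\ne0$.

The resultant has degree at most $nD$ in each $P_i$ and degree $D$ in $J$. With Lem.~\ref{lem:gap}(a), this gives
\begin{equation}\label{eq:disc}
\deg\Delta\le K,\qquad|\Delta(a)|\le(nd^2A)^K\quad\text{whenever }A\ge\max(1,\|f+g_a\|_1).
\end{equation}

\begin{lem}\label{lem:cond}
Let $F=f+g_a$ and $A\ge\max(1,\|F\|_1)$. Suppose that $\Delta$ has no zero $a'$ with $\|a'-a\|<\rho$, where $0<\rho\le1$. Then every critical point $\xi$ of $F$ satisfies
\[
\|\xi\|\le2ndA/\rho,\qquad\|\nabla^2F(\xi)^{-1}\|\le2ndA/\rho^2.
\]
\end{lem}

\begin{proof}
Let $\|x\|=|x_j|=1$ and $y=\nabla F^{(d)}(x)$. The gradient of $X_j^{d-1}\sum_iv_iX_i$ at $x$ has $i$-th entry $x_j^{d-1}v_i$ for $i\ne j$, and $j$-th entry $dx_j^{d-1}v_j+(d-1)x_j^{d-2}\sum_{i\ne j}v_ix_i$. It therefore equals $-y$ for some $v$ with $\|v\|\le n\|y\|$. Adding this form to $F$ creates a solution at infinity, so $n\|y\|\ge\rho$. By homogeneity,
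\[
\|\nabla F(x)\|\ge\|x\|^{d-2}\bigl(\rho\|x\|/n-dA\bigr)\qquad\text{for }\|x\|\ge1.
\]
In particular, $\|\nabla F(x)\|\le1$ implies $\|x\|\le R:=2ndA/\rho$.

For $\|y\|<\rho$, the polynomial $F-\sum y_iX_i$ has exactly $D$ critical points, all nondegenerate. So $\nabla F$ is an unramified covering over this polydisk. Its inverse branches are holomorphic and bounded by $R$. By Cauchy's estimate their derivatives at $0$, which are the matrices $\nabla^2F(\xi)^{-1}$, have norm at most $R/\rho$.
\end{proof}

\subsection{A random line of perturbations}

Let $s\ge1$ be an integer, the target depth. Set
\[
N=(K+1)^m,\qquad b=C\,\lceil\tau+(m+d)\lg K+\lg s\rceil,\qquad M=8db,\qquad\gamma=2^{-b/20}.
\]
Here $C\ge512$ is an even absolute constant. We take it so large that $2^{b/100}$ exceeds each of the finitely many fixed polynomials in $2^\tau,N,K^d,b,s$ that occur below. Both $b$ and $M$ are $\Os(1)$. Draw independently and uniformly
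\begin{equation}\label{eq:random}
c\in c^0+2^{-b}\{1,\dots,2^{b/2}\}^m,\qquad\theta\in2^{-b}\{0,\dots,2^b-1\}.
\end{equation}
Then $\|g_c-g^0\|_1\le m2^{-b/2}\le1/2$ and $\|g_c\|_1\le2nd$. For $w$ in the cylinder $Z=\CC/2\pi i\ZZ$ we write
\[
t=e^{-w},\qquad F_w=f+t\,g_c,\qquad\delta(t)=\Delta(tc).
\]
The \emph{grid lines} are the horizontal and vertical lines through the points
\[
w_{k,j}=k+\theta+2\pi i(j-\theta)/M,\qquad k\in\ZZ,\quad j\in\ZZ/M\ZZ.
\]

\begin{prop}\label{prop:lucky}
With probability at least $1/2$, there is a set $E\subset Z$ of at most $KN$ points with the following properties.
\begin{enumerate}
\item[\textup{(i)}] $E$ contains every $w$ with $\delta(e^{-w})=0$.
\item[\textup{(ii)}] If $|\Re w|\le3(s+b)$ and $\dist(w,E)\ge2\gamma^2$, then every critical point $\xi$ of $F_w$ satisfies
\[
\|\xi\|,\ \|\nabla^2F_w(\xi)^{-1}\|\ \le\ 2^{5b}e^{2|\Re w|}.
\]
\item[\textup{(iii)}] All grid lines have distance at least $\gamma$ from $E$.
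\end{enumerate}
\end{prop}

\begin{proof}
Consider the derivatives $\Delta_\beta=\partial^\beta\Delta$ that are not identically zero, including $\Delta$. There are at most $N$ of them. Fix $t\ne0$, such a $\beta$, and a coordinate $j$. By the Schwartz--Zippel lemma, $\Delta_\beta(tc)=0$ with probability at most $K2^{-b/2}$. Now fix all coordinates of $c$ but $c_j$. If $\Delta_\beta(tc)$ is a nonzero polynomial in $c_j$, then at most $K$ of the possible values of $c_j$ are at distance less than $2^{-b-1}$ from a root. So, except with probability $2K2^{-b/2}$,
\begin{equation}\label{eq:ratio}
\Delta_\beta(tc)\ne0\qquad\text{and}\qquad|t\,(\partial_j\Delta_\beta)(tc)|\le2^{b+1}K\,|\Delta_\beta(tc)|.
\end{equation}

Fix a $\gamma^2/(4K)$-net of $\{w\in Z:|\Re w|\le3(s+b)\}$ with $\OO((s+b)K^22^{b/5})$ points. By the union bound and the choice of $C$, with probability at least $3/4$ condition \eqref{eq:ratio} holds at all net points, for all $\beta$ and $j$. Assume this. Each $\Delta_\beta(tc)$ is then a nonzero polynomial in $t$ of degree at most $K$. Let $E$ be the set of $w\in Z$ at which one of them vanishes. Then $|E|\le KN$ and (i) holds.

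If $\dist(z,2\pi i\ZZ)\ge\gamma^2$, then $|1-e^z|\ge\gamma^2/2$. Factoring $\Delta_\beta(tc)$ as a polynomial in $t$ therefore gives
\[
\Bigl|\frac{d}{dw}\log\Delta_\beta(e^{-w}c)\Bigr|\le\frac{2K}{\gamma^2}\qquad\text{if }\dist(w,E)\ge\gamma^2.
\]
Let $w$ be as in (ii). Between $w$ and the nearest net point, each $\log|\Delta_\beta|$ changes by at most $1/2$. So \eqref{eq:ratio} holds at $w$ with $H=2^{b+3}K$ in place of $2^{b+1}K$. By induction, $|\partial^\beta\Delta(tc)|\le(H/|t|)^{|\beta|}|\Delta(tc)|$ for every $\beta$. Taylor's formula gives
\[
|\Delta(tc+y)-\Delta(tc)|\le\bigl(e^{mH\|y\|/|t|}-1\bigr)|\Delta(tc)|.
\]
Hence $\Delta$ has no zero within distance $|t|/(2mH)\ge2^{-2b}|t|$ of $tc$. Now (ii) follows from Lem.~\ref{lem:cond} with $\rho=2^{-2b}\min(1,|t|)$ and $A=(2^\tau+2nd)\max(1,|t|)$.

Finally, $E$ does not depend on $\theta$. A fixed point lies within $\gamma$ of a grid line with probability $\OO(M\gamma)$. So (iii) fails with probability $\OO(KNM\gamma)$, which is at most $1/4$.
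\end{proof}

We call such a choice of $(c,\theta)$ \emph{lucky}. In Sec.~\ref{sec:curve} and in the analysis of the subroutines we assume that the choice is lucky.

\section{The curve of critical points}\label{sec:curve}

Away from the zeros of $\delta$, the critical points of $F_w$ form a $D$-sheeted covering of $Z$. Complete it to a branched covering $\Gamma\to Z$ by adding one point for each cycle of the local monodromy at each zero. Let $e_q$ be the ramification index of $q\in\Gamma$. The critical points are algebraic functions of $t$, so they extend to a holomorphic map $\Gamma\to\PP^n$.

We call $q$ \emph{regular} if its image is a nondegenerate critical point in $\CC^n$, and \emph{special} otherwise. Regular points have $e_q=1$ by the implicit function theorem. Special points lie over $E$. The \emph{weight} of a set of special points is the sum of their indices $e_q$.

\subsection{Deep special points are few}

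\begin{lem}\label{lem:ram}
The special points over $t_0\ne0$ have weight at most $2\ord_{t_0}\delta$.
\end{lem}

\begin{proof}
Let $q$ lie over $t_0$ and put $e=e_q$. Parametrize its branch as $z(u)$ with $t=t_0+u^e$, in a chart $X_j=1$ that contains $z(0)$. Let $R(z,t)=0$ be the system $P_1,\dots,P_n$ in this chart, and let $J_j$ be its Jacobian determinant. Write
\[
R(z,t)-R(z',t)=A(z,z',t)(z-z')
\]
with a polynomial matrix $A$, so that $\det A(z,z,t)=J_j(z,t)$. The function $\phi(u,u')=\det A(z(u),z(u'),t_0+u^e)$ is holomorphic near the origin. It vanishes on the $e-1$ lines $u'=\zeta u$ with $\zeta^e=1$ and $\zeta\ne1$, because there $z(u)$ and $z(u')$ are distinct solutions of the same system. Hence $J_j=\phi(u,u)$ vanishes to order at least $e-1$ along the branch.

At a solution, Euler's identity shows that the signed maximal minors of the $n\times(n+1)$ Jacobian matrix of $(P_i)$ are proportional to the coordinates. So $J=\pm X_0J_j$ along the branch. If $q$ is special, then $J$ also vanishes at $u=0$. Thus $\ord_uJ\ge\max(1,e-1)\ge e/2$.

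Choose a linear form $\ell$ that vanishes at none of the limit points over $t_0$. For $t\ne t_0$ near $t_0$, Poisson's formula gives
\[
\delta(t)=\Res(\ell^{\,n(d-2)},P_1,\dots,P_n)\prod_z\frac{J(z)}{\ell(z)^{n(d-2)}}.
\]
The first factor is a polynomial in $t$. The $e_q$ sheets of the branch at $q$ together contribute $\ord_uJ\ge0$ to the order of the product at $t_0$. Summing over $q$ proves the lemma.
\end{proof}

\begin{prop}\label{prop:height}
The special points have total weight at most $2K$. For $y>0$, those over $\{\Re w\ge y\}$ have weight at most $4bK/y$.
\end{prop}

\begin{proof}
The first claim follows from Lem.~\ref{lem:ram} and $\deg\delta\le K$. The polynomial $2^{bK}\delta(t)$ has integer coefficients. By \eqref{eq:disc} it is at most $4^{bK}\le e^{2bK}$ in absolute value on $|t|=1$. Divide it by the largest possible power of $t$; the constant term is then a nonzero integer. Jensen's formula gives
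\[
\sum_{0<|t_0|<1}(\ord_{t_0}\delta)\,\ln(1/|t_0|)\le2bK.
\]
Apply Lem.~\ref{lem:ram} again.
\end{proof}

The order of $\delta$ at $t=0$, which reflects the degeneracy of $f$, plays no role in this estimate.

\subsection{Sheets near special points}

Let $v$ be a regular point over $w$, and let $z\mapsto\xi_v(w+z)$ be the germ of critical points through $v$. Let $\rad(v)\in(0,\infty]$ be the radius of the largest disk about $0$ in the $z$-plane on which this germ extends to a holomorphic family of nondegenerate critical points in $\CC^n$. The disk may wind around $Z$ many times. If two points are joined by a path of regular points whose projection has length $l$, then their radii differ by at most $l$.

An \emph{edge at depth $k$} is a lift to $\Gamma$ of a vertical segment $[w_{k,j},w_{k,j+1}]$. Its \emph{mark} is its point over $k+\theta+2\pi ij/M$, and its radius is that of its initial point. There are $MD$ edges at each depth. Each has a unique \emph{successor}, which starts where it ends, so the edges form \emph{cycles}.

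The \emph{translate} of an edge to depth $k+h$ is the edge whose initial point is reached by lifting $[w_{k,j},w_{k+h,j}]$. Translation is a bijection, since grid lines avoid $E$. An edge is \emph{$r$-blocked} if a horizontal lift of length at most $r$, starting at some point of the edge in either direction, reaches a special point. Let $\nu(k,r)$ be the weight of the special points over $\{|\Re w-k-\theta|\le r\}$.

\begin{lem}\label{lem:count}
\begin{enumerate}
\item[\textup{(a)}] The number of regular points $v$ over $w$ with $\rad(v)\le r$ is at most $1+r$ times the weight of the special points over the closed $r$-neighborhood of $w$.
\item[\textup{(b)}] At most $\nu(k,r)$ edges at depth $k$ are $r$-blocked.
\item[\textup{(c)}] If an edge is not $h$-blocked, then translation by $h$ takes its successor to the successor of its translate. If a cycle has no $r$-blocked edge, then it extends to a lift, through regular points, of the closed vertical strip of half-width $r$.
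\end{enumerate}
\end{lem}

\begin{proof}
(a) The disk of radius $\rad(v)$ lifts to $\Gamma$, and the lift extends continuously to its boundary. Some boundary point lifts to a special point $q$, since otherwise the germ would extend to a larger disk. So $q$ is joined to $v$ by a lifted segment of length at most $r$ whose other points are regular. For a given $q$, there are at most $1+r/\pi$ such segments in $Z$ ending at $w$. Each has at most $e_q$ such lifts.

(b) Let $q$ be the first special point met by a blocking path. There is only one horizontal segment from the projection of $q$ to the circle $\Re w=k+\theta$. It has at most $e_q$ lifts that start at $q$ and are otherwise regular. It is not on a grid line, so each lift ends on exactly one edge.

(c) In both cases all the horizontal lifts stay in the regular part of $\Gamma$, where the projection is a local homeomorphism. They therefore form a continuous lift of the rectangle or of the strip.
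\end{proof}

\section{Algorithms}\label{sec:alg}

We move all edges from depth $-b$ to depth $s$ in \emph{stages}, which we define backwards from $s$. The stage ending at $k'$ starts at $k=k'-h$, where $h$ is the largest power of two not exceeding $\max(1,k'/256)$. There are $\OO(b)$ stages, and
\begin{equation}\label{eq:stage}
\text{either}\quad h=1\text{ and }|k|\le b,\qquad\text{or}\quad h\ge2\text{ and }255h\le k\le512h.
\end{equation}
In particular $b+|k|\le2bh$. In the stage $(k,h)$ we use
\[
B=2^{7(b+|k|)},\qquad B_0=2^{-b}B.
\]
Only points with $|\Re w-k|\le65h$ occur in this stage, and they satisfy $|\Re w|\le2|k|+65$. For them, both $\|F_w\|_1$ and the bound in Prop.~\ref{prop:lucky}(ii) are at most $B_0$. So the critical points over the grid lines have scale $B$. An edge is \emph{known} if its endpoints and its mark are known.

\subsection{Local expansions}

Both subroutines below validate their result in the same way. Take a normed algebra of functions on a disk or a strip, whose norm dominates the supremum norm. For $x$ and $Y$ with entries in this algebra, \emph{the test} checks \eqref{eq:test} with the algebra norm in place of the absolute value. It is evaluated with an error below $B^{-4d}$, which is added to the left-hand sides. If the test is passed, then \eqref{eq:test} holds at every point. By Lem.~\ref{lem:newton}, $x$ is then within $2B^{1-3d}$ of a holomorphic family of nondegenerate critical points.

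Conversely, suppose that a true family and its inverse Hessians have norm at most $B/4$. Then every pair within $B^{-5d}$ of them passes the test.

\begin{lem}[Taylor steps]\label{lem:taylor}
Let $v$ be a known point over a point $w$ of a grid line, with $0\le\Re w-k-\theta\le h$, and let $\gamma/4\le\varrho\le16h$. There is a procedure $\taylor(v,\varrho)$ that either fails or returns a vector $x(z)$ of polynomials of degree $\OO(d\lg B)$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] If it succeeds, then $\rad(v)\ge\varrho$ and $\|x(z)-\xi_v(w+\varrho z)\|\le2B^{1-3d}$ for $|z|\le1$.
\item[\textup{(b)}] If $\rad(v)>3\varrho/2$, then it succeeds.
\item[\textup{(c)}] It uses $\Os(T\lg B)$ arithmetic operations, or $\Os(T\lg^2B)$ bit operations.
\end{enumerate}
\end{lem}

\begin{proof}
We use power series in $z$ with the norm $\sum|a_j|$. Put $F=F_{w+\varrho z}$, $\xi(z)=\xi_v(w+\varrho z)$ and $\Upsilon=\nabla^2F(\xi)^{-1}$. Let $P=\OO(d\lg B)$ be a sufficiently large power of two. Since $\varrho\le\lg B$, the series $e^{-w-\varrho z}$ is within $B^{-10d}$ of its truncation at order $P$. Starting from approximations of $\xi(0)$ and $\Upsilon(0)$, perform for $j=1,\dots,\lg P$ the two successive updates
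\[
x\leftarrow x-Y\nabla F(x),\qquad Y\leftarrow2Y-Y\nabla^2F(x)Y\qquad\pmod{z^{2^j}}.
\]
Fail if an iterate has norm above $B$. At the end apply the test, and check that $x(0)$ is within $B^{-2d}$ of its initial value. This check identifies the validated family with $\xi$, which proves (a).

Assume $\rad(v)>3\varrho/2$. At most $KN(1+\varrho)$ points of $E+2\pi i\ZZ$ lie within $2\varrho$ of $w$, and $4\gamma^2KN(1+\varrho)<\varrho/4$. Hence some circle about $w$, with radius between $5\varrho/4$ and $3\varrho/2$, has distance at least $2\gamma^2$ from $E$. On it, $\xi$ and $\Upsilon$ are bounded by $B_0$. Their $j$-th Taylor coefficients are therefore at most $B_0(4/5)^j$. So the series and their truncations have norm at most $5nB_0\le B/4$, and the tails of order $P$ have norm below $B^{-6d}$.

With exact data, the iterates are exactly these truncations. Each update is a polynomial map of degree at most $d$ in arguments of norm at most $B$, so it multiplies errors by $B^{\OO(d)}$. A working precision of $\OO(d\lg B\lg P)$ bits thus keeps the final error below $B^{-5d}$, and the test is passed. This proves (b). The procedure performs $\Os(T)$ products of polynomials of degree $\OO(dP)$, which gives (c).
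\end{proof}

\begin{lem}[Laurent steps]\label{lem:laurent}
Consider a cycle of $M\ell$ known edges at depth $k$. There is a procedure $\laurent$ that either fails or returns their translates to depth $k+h$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] If it succeeds, then all edges of the cycle have radius at least $32h$.
\item[\textup{(b)}] If no edge of the cycle is $64h$-blocked, then it succeeds.
\item[\textup{(c)}] It uses $\Os(T\ell)$ arithmetic operations, or $\Os(T\ell\lg B)$ bit operations.
\end{enumerate}
\end{lem}

\begin{proof}
Let the cycle start over $w_0$, and put $u=e^{-(w-w_0)/\ell}$, so that $t=e^{-w_0}u^\ell$. We use Laurent series in $u$ with the norm $\sum|a_j|e^{32h|j|/\ell}$. It dominates the supremum on the strip $|\Re(w-w_0)|\le32h$. The initial points of the edges correspond to the $M\ell$-th roots of unity.

Refine these points and their inverse Hessians. Interpolate them, by Fourier transforms, with Laurent polynomials $x$ and $Y$ having exponents in $[-M\ell/2,M\ell/2)$. Apply the test. If it is passed, the validated family contains the given points, so (a) holds. We then obtain the endpoints and marks of the translates by rescaling the coefficients of $x$ and applying Fourier transforms.

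Under the hypothesis of (b), Lem.~\ref{lem:count}(c) gives a true family on the strip of half-width $64h$, with period $2\pi i\ell$. The boundary of the strip consists of grid lines. So the Laurent coefficients of the family and of its inverse Hessians are at most $B_0e^{-64h|j|/\ell}$. As $\ell\le D$, these series have norm at most $3nDB_0\le B/4$. Interpolation moves each term with exponent outside $[-M\ell/2,M\ell/2)$ to an exponent of no larger absolute value. Its error is thus at most
\[
2nB_0\sum_{|j|\ge M\ell/2}e^{-32h|j|/\ell}\le8nDB_0\,e^{-16hM}\le B^{-6d},
\]
where we used $M=8db$ and $\lg B\le14bh$. A working precision of $\OO(dhM)=\Os(\lg B)$ bits suffices, and the test is passed. Finally, the procedure refines $M\ell$ points and performs $\Os(T)$ products and transforms of length $\OO(dM\ell)$, which gives (c).
\end{proof}

\subsection{Computing all critical points}

\paragraph{Procedure \track.}
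To continue a known point along a segment of a grid line, call $\taylor$ with $\varrho$ equal to the length of the segment. If it fails, bisect the segment and treat the two halves in turn. We use this for the lengths $1$ and $2\pi/M$. All points over grid lines have radius at least $\gamma$, so a call with $\gamma/4\le\varrho\le\gamma/2$ succeeds. Hence no length below $\gamma/4$ occurs, and there are $\OO(b)$ levels of bisection.

\paragraph{Procedure \adv.}
Alg.~\ref{alg:adv} handles the cycles on which $\laurent$ fails. All its recursive calls use the value of $B$ of the current stage.

\begin{algorithm}[ht]
\caption{$\adv(U,k,h)$}\label{alg:adv}
\textbf{Input:} A set $U$ of known edges at depth $k$, and a power of two $h$.

\textbf{Output:} Their translates to depth $k+h$.

\textbf{Steps:}
\begin{enumerate}
\item If $U$ is empty, return. If $h=1$, apply $\track$ to each initial point along the horizontal unit segment, then along the new edge, and return.
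\item By sorting endpoints, decompose $U$ into whole cycles and maximal open chains. Cut each into \emph{blocks} of $Mh/8$ consecutive edges; the last block of each may be shorter.
\item For each block, call $\taylor(v,16h)$ at its initial point $v$. On success, obtain the translates of its edges by multipoint evaluation.
\item Let $U'$ be the union of the failed blocks. Compute $U''=\adv(U',k,h/2)$ and then $\adv(U'',k+h/2,h/2)$. Return all translates found.
\end{enumerate}
\end{algorithm}

A block has length at most $2\pi h/8<h$. So the block, its translates and the rectangle between them lie in the disk of Step 3. Correctness follows from Lem.~\ref{lem:taylor}(a).

\paragraph{Algorithm \crit.}
Alg.~\ref{alg:crit} combines the stages.

\begin{algorithm}[ht]
\caption{$\crit(f,s)$}\label{alg:crit}
\textbf{Input:} A polynomial $f$ of size $(d,T,\tau)$ in $n\ge1$ variables, and an integer $s\ge1$.

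\textbf{Output:} A rational $\lambda\in[e^{-s-2},e^{1-s}]$, a polynomial $g=g_c$, and a complete list for $f+\lambda g$ with $B=2^{7(b+s)}$.

\textbf{Steps:}
\begin{enumerate}
\item Draw $c$ and $\theta$ as in \eqref{eq:random}. Compute all edges at depth $-b$ by Newton's method, starting from the critical points of $g^0$.
\item For each stage $(k,h)$: refine the edges to the current $B$ and sort them into cycles. Apply $\laurent$ to each cycle, and $\adv(U,k,h)$ to the union $U$ of the failed cycles.
\item Approximate $e^{-s-\theta}$, the $D$ marks over the real point $w=s+\theta$, and their inverse Hessians within $B^{-5d}$, where $B=2^{7(b+s)}$.
\item Check the output conditions. If the check fails, restart. Also restart whenever an operation is undefined or the trial exceeds the cost bound for a lucky trial (proof of Thm.~\ref{thm:crit}).
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:correct}
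Every output of $\crit$ is correct, and a lucky trial produces an output.
\end{lem}

\begin{proof}
The first claim holds by Step 4. On the circle $\Re w=\theta-b$ we have $\|e^wF_w-g^0\|_1\le2^{-b/3}$. Hence each critical point of $g^0$, with its inverse Hessian, is a $12nd^3$-approximate critical point of $e^wF_w$ on the whole circle. By Lem.~\ref{lem:newton} this gives $D$ disjoint closed lifts, which justifies Step 1. Step 2 is correct by the preceding results; sorting applies because $2MD\le B$. The point $s+\theta$ lies on a vertical grid line, so its critical points and inverse Hessians have norm at most $2^{-b}B$. The approximations of Step 3 therefore satisfy \eqref{eq:test}.
\end{proof}

\subsection{Certificates and minimization}

The perturbation does not raise the degree, so $f+\lambda g$ need not be coercive. We certify coercivity by induction on $n$, using
\[
f^\flat(X_1,\dots,X_{n-1}):=f^{(d)}(X_1,\dots,X_{n-1},1).
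\]
This polynomial also has size $(d,T,\tau)$. The symbol $\Theta$ always refers to the current set of variables.

\begin{dfn}\label{def:cert}
Let $\varepsilon>0$ and $y$ be rational. For $n=0$, a \emph{certificate for $f+\varepsilon\Theta\ge y$} is the inequality $f\ge y$. For $n\ge1$ it consists of
\begin{enumerate}
\item[\textup{(1)}] a rational $\lambda$ with $0<\lambda\le\varepsilon/(14nd)$, and a rational polynomial $g=g_a$ with $\|g-g^0\|_1\le1/2$;
\item[\textup{(2)}] a complete list for $f+\lambda g$ with $B\ge\max(2/\varepsilon,\|f\|_1)$, such that $f(\Re x)\ge y$ for each of its members $(x,Y)$;
\item[\textup{(3)}] a certificate for $f^\flat+\varepsilon'\Theta\ge0$, with $0<\varepsilon'\le\lambda/4$.
\end{enumerate}
\end{dfn}

A certificate can be checked deterministically in $\Os(TD)$ arithmetic operations.

\begin{lem}\label{lem:sound}
If such a certificate exists, then $f+\varepsilon\Theta\ge y$ on $\RR^n$.
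\end{lem}

\begin{proof}
The case $n=0$ is clear. For $n\ge1$, induction and homogenization give $f^{(d)}\ge-\varepsilon'\sum x_i^d$. Also $g^{(d)}\ge\frac12\sum x_i^d$. So the leading form of $f+\lambda g$ is positive definite, and $f+\lambda g$ has a global minimizer $\xi$. This is a critical point, so some member of the list has $\|\Re x-\xi\|\le2B^{1-3d}$. Consequently
\[
|f(\Re x)-f(\xi)|\le dB(B+1)^{d-1}\cdot2B^{1-3d}\le1/B\le\varepsilon/2.
\]
Put $G=g+3nd+1$. From $d|x_i|\le x_i^d/16+3d$ and $|g-g^0|\le\Theta/2$ we get $0\le G\le7nd\,\Theta$. For every $z\in\RR^n$,
\[
y-\varepsilon/2\le f(\xi)\le f(\xi)+\lambda G(\xi)\le f(z)+\lambda G(z)\le f(z)+\tfrac\varepsilon2\Theta(z).
\]
Since $\Theta\ge1$, the claim follows.
\end{proof}

\paragraph{Algorithm \hjmin.}
A \emph{negative direction} of $f$ is a vector $v\in\QQ^n$ with $f^{(d)}(v)<0$. Along it, $f$ tends to $-\infty$.

\begin{algorithm}[ht]
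\caption{$\hjmin(f,L)$}\label{alg:min}
\textbf{Input:} A polynomial $f$ of size $(d,T,\tau)$, and an integer $L\ge1$.

\textbf{Output:} A negative direction, or a point $p\in\QQ^n$ with a certificate for $f+2^{-L}\Theta\ge f(p)$.

\textbf{Steps:}
\begin{enumerate}
\item If $n=0$, return the only point of $\QQ^0$.
\item Call $\hjmin(f^\flat,L')$ with $L'=L+\lceil\lg(nd)\rceil+14$. If it returns a direction $v$, return the direction $(v,0)$. If it returns a point $p'$ with $f^\flat(p')<0$, return the direction $(p',1)$.
\item Choose an integer $s$ with $4\le s-\ln(nd2^L)\le6$, and call $\crit(f,s)$.
\item Among the points $\Re x$ from the list, return a point $p$ where $f$ is smallest, together with the data from Steps 2 and 3.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:min}
Algorithm $\hjmin$ \textup{(Alg.~\ref{alg:min})} is correct.
\end{lem}

\begin{proof}
The directions in Step 2 are negative, because $f^{(d)}(v,0)=(f^\flat)^{(d)}(v)$ and $f^{(d)}(p',1)=f^\flat(p')$. If Step 2 does not return, it has produced a certificate for $f^\flat+2^{-L'}\Theta\ge0$. In Step 3 we have $e^{-8}\le nd2^L\lambda\le e^{-3}$. Hence $\lambda\le2^{-L}/(14nd)$ and $2^{-L'}\le\lambda/4$. Finally $B=2^{7(b+s)}\ge\max(2^{L+1},2^\tau)$, so all conditions of Def.~\ref{def:cert} hold.
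\end{proof}

\section{Complexity analysis}\label{sec:cost}

The main point is that the number of Taylor expansions is linear in the weight of the nearby special points.

\begin{prop}\label{prop:calls}
In a lucky trial, the stage $(k_0,h_0)$ makes $\OO(MD/h_0+Mb\nu)$ calls to $\taylor$, where $\nu=\nu(k_0,64h_0)$.
\end{prop}

\begin{proof}
\emph{An invariant.} We claim that in every call $\adv(U,k,h)$,
\begin{equation}\label{eq:inv}
\text{every edge at depth $k$ outside $U$ has radius at least $28h$.}
\end{equation}
For the first call this is Lem.~\ref{lem:laurent}(a). Suppose that it holds for a call with $h\ge2$. The edges of a successful block have radius at least $15h$, by Lem.~\ref{lem:taylor}(a). So all edges outside $U'$ have radius at least $15h$, and their translates to depth $k+h/2$ have radius at least $14h=28(h/2)$. This proves \eqref{eq:inv} for both recursive calls.

\emph{Failed blocks.} Consider a call with $h\ge2$. By Lem.~\ref{lem:taylor}(b), the initial point of a failed block has radius at most $24h$. Hence all its edges have radius at most $25h$. There are three kinds of blocks.
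\begin{itemize}
\item The last block of an open chain is followed by an edge outside $U$. By \eqref{eq:inv} its initial point has radius at least $27h$, so it does not fail.
\item If the last block of a whole cycle fails, then the cycle has a $25h$-blocked edge, by Lem.~\ref{lem:count}(c). By Lem.~\ref{lem:count}(b) this happens for at most $\nu(k,25h)$ cycles.
\item Every other block has exactly $Mh/8$ edges. By Lem.~\ref{lem:count}(a), at most $M(1+25h)\,\nu(k,25h)$ edges have radius at most $25h$. So at most $208\,\nu(k,25h)$ of these blocks fail.
\end{itemize}
The number $\varphi$ of failed blocks is therefore at most $209\,\nu(k,25h)$.

\emph{All blocks.} The sets $U'$ and $U''$ have at most $\varphi Mh/8$ edges each. The set $U'$ consists of at most $\varphi$ chains and cycles. Under translation, a block can break only after an $(h/2)$-blocked edge. So $U''$ consists of at most $\varphi+\nu(k,h)$ chains and cycles, by Lem.~\ref{lem:count}(b),(c). If $h\ge4$, the two recursive calls thus form $\OO(\nu(k,25h))$ blocks. If $h=2$, they start $\OO(M\nu(k,25h))$ runs of $\track$.

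For a fixed $h$, the depths $k$ of different calls are at least $h$ apart. Hence $\sum_k\nu(k,25h)\le51\nu$. There are $\OO(b)$ values of $h$. If $h_0\ge2$, the first call receives at most $\nu$ cycles, by Lem.~\ref{lem:laurent}(b) and Lem.~\ref{lem:count}(b), and forms at most $8D/h_0+\nu$ blocks. If $h_0=1$, it starts at most $2MD$ runs of $\track$. In total there are $\OO(MD/h_0+Mb\nu)$ blocks and runs.

\emph{Bisections.} Each failure inside $\track$ causes two more calls. Fix a direction and a level of bisection, with step length $\varrho\le1$. A point $v\in\Gamma$ starts at most one such step, and the step can fail only if $\rad(v)\le3\varrho/2$. A disk of radius $3\varrho/2$ in $Z$ contains $\OO(M)$ projections of possible starting points. By Lem.~\ref{lem:count}(a) there are $\OO(M\nu)$ failures at this level. There are $\OO(b)$ levels.
\end{proof}

\begin{thm}[Complexity of \crit]\label{thm:crit}
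For every $f$ of size $(d,T,\tau)$ and every $s\ge1$, Algorithm $\crit$ uses an expected number of $\Os(TD)$ arithmetic operations, or $\Os(TDs)$ bit operations.
\end{thm}

\begin{proof}
Consider a stage $(k,h)$ of a lucky trial, and put $\nu=\nu(k,64h)$. We claim that
\begin{equation}\label{eq:cancel}
(D/h+\nu)\lg B=\OO(bK).
\end{equation}
Indeed, $\lg B\le14bh$, which handles the first term. If $|k|\le b$, then $\lg B\le14b$ and $\nu\le2K$. If $k>b$, then $\lg B\le14k$ and, by \eqref{eq:stage}, $k-64h\ge k/2$. In this case Prop.~\ref{prop:height} gives $\nu\le8bK/k$. This proves \eqref{eq:cancel}.

A call to $\taylor$ costs $\Os(T\lg B)$ arithmetic operations. This also covers the sorting and the multipoint evaluation for its block, which has $\OO(Mh)=\Os(\lg B)$ edges. By Prop.~\ref{prop:calls} and \eqref{eq:cancel}, all these calls cost $\Os(TD)$. The numbers $\ell$ of the cycles add up to $D$. So the calls to $\laurent$, and the refinement and sorting at the start of the stage, also cost $\Os(TD)$.

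There are $\OO(b)$ stages, and Steps 1, 3 and 4 obey the same bound. In the bit model, each of these estimates is multiplied by $\Os(\lg B)=\Os(s)$. This bounds the cost of a lucky trial. Every trial is stopped at this bound, and each is lucky with probability at least $1/2$.
\end{proof}

\begin{thm}[Minimization]\label{thm:min}
For every $f$ of size $(d,T,\tau)$ and every $L\ge1$, Algorithm $\hjmin$ returns a negative direction, or a point $p\in\QQ^n$ with a certificate of \eqref{eq:goal}. It uses an expected number of $\Os(TD)$ arithmetic operations, or $\Os(TDL)$ bit operations.
\end{thm}

\begin{proof}
Correctness follows from Lem.~\ref{lem:sound} and Lem.~\ref{lem:min}. There are at most $n$ calls to $\crit$, each with $s=\OO(L+n\lg(nd))$. Apply Thm.~\ref{thm:crit}.
\end{proof}

\begin{thm}[Nonnegativity]\label{thm:nonneg}
There is a Las Vegas algorithm that decides whether a polynomial $f$ of size $(d,T,\tau)$ is nonnegative on $\RR^n$. It returns a rational point where $f<0$, or a certificate implying $f\ge0$. It uses an expected number of $\Os(TD)$ arithmetic operations, or $\Os(TD^2)$ bit operations. The certificate can be checked deterministically within the same bounds.
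\end{thm}

\begin{proof}
Run $\hjmin$ with $L=(n+1)D\lceil\tau+\lg d\rceil+1$; note that $\lg L$ is polynomial in $n,d,\tau$. If it returns a direction $v$, then $f(Rv)<0$ for
\[
R=1+\|f\|_1\max(1,\|v\|)^d/|f^{(d)}(v)|.
\]
If it returns $p$ with $f(p)<0$, then $p$ is a witness. Otherwise its certificate shows that $\inf f/\Theta\ge-2^{-L}$. By Lem.~\ref{lem:gap}(b), this implies $f\ge0$.
\end{proof}

\begin{thm}[The infimum]\label{thm:inf}
There is a Las Vegas algorithm that, given $f$ of size $(d,T,\tau)$ and $L\ge1$, decides whether $f^*=\inf_{\RR^n}f$ is finite. If so, it returns $p\in\QQ^n$ with $f(p)<f^*+2^{-L}$. It uses an expected number of $\Os(TD)$ arithmetic operations.
\end{thm}

\begin{proof}
By quantifier elimination \cite[Thm.~14.16]{BPR06}, the set $\{y:\exists x\ f(x)<y\}$ is described by integer polynomials of degree $d^{\OO(n)}$ and bitsize $\tau d^{\OO(n)}$. So there is an integer $\Lambda=\tau d^{\OO(n)}$, depending only on $n,d,\tau$ and at least $\tau$, such that $f^*=-\infty$ or $|f^*|<2^\Lambda$. Run $\hjmin$ with
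\[
L'=L+(n+1)D\lceil L+\Lambda+2+\lg d\rceil+1.
\]
Since $\lg L'=\Os(1)$, the cost is as stated. A negative direction shows that $f^*=-\infty$, so suppose that a point $p$ is returned.

Let $y\in2^{-L}\ZZ$ satisfy $y>f^*$ and $|y|\le2^\Lambda+1$. Lem.~\ref{lem:gap}(b), applied to $2^L(f-y)$, gives a point $x$ with $f(x)+2^{-L'}\Theta(x)<y$. Hence $f(p)<y$. Taking $y=-2^\Lambda$ shows that $f^*=-\infty$ exactly when $f(p)<-2^\Lambda$. If $f^*$ is finite, take the least $y\in2^{-L}\ZZ$ above it.
\end{proof}

\begin{cor}\label{cor:sphere}
Let $n\ge2$, let $F$ be an integer form of even degree $d\ge4$ with $\|F\|_1\le2^\tau$, and put $T=\binom{n+d}{d}$. Let $\mu$ be the minimum of $F$ on the Euclidean unit sphere. There are Las Vegas algorithms for the following tasks.
\begin{enumerate}
\item[\textup{(a)}] Computing $\mu$ within $2^{-L}$, in expected $\Os(TD)$ arithmetic or $\Os(TDL)$ bit operations.
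\item[\textup{(b)}] Deciding whether $\mu$ is negative, zero or positive, in expected $\Os(TD)$ arithmetic operations.
\end{enumerate}
In particular, one can decide whether given integer quadratic forms in $n$ variables have a common nontrivial real zero in an expected number of arithmetic operations equal to $3^n$ times a polynomial in the input size.
\end{cor}

\begin{proof}
(a) Let $A=2^\tau$ and $\Phi=F+(A+1)\|X\|_2^d-\frac d2\|X\|_2^2$. On the ray through a unit vector $u$, this equals $\kappa r^d-\frac d2r^2$ with $\kappa=F(u)+A+1\in[1,2A+1]$. Its minimum on the ray is $\psi(\kappa)=-(d/2-1)\kappa^{-2/(d-2)}$, attained at some $r\le1$. We have $\psi(\kappa)\le-1/\kappa$ and $\psi'(\kappa)\ge(2A+1)^{-2}$.

Apply $\hjmin$ to $\Phi$ with precision $L'=L+2\tau+5$. The leading form is positive definite, so a point $p$ is returned. Since $\Theta\le2$ on the unit ball, $\Phi(p)\le\psi(\mu+A+1)+2^{1-L'}<0$. Hence $p\ne0$, and the bound on $\psi'$ gives $0\le F(p)/\|p\|_2^d-\mu\le2^{-L}$.

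(b) By Lem.~\ref{lem:gap}(b) for a dehomogenization of $F$, either $\mu=0$ or $|\mu|\ge n^{-d/2}(d2^\tau)^{-nD}$. So it suffices to use (a) with $L=\Os(D)$. For the last assertion, let $F$ be the sum of the squares of the given forms.
\end{proof}

\section{A conditional lower bound}\label{sec:lower}

The randomized Strong Exponential Time Hypothesis, after \cite{IP01}, is the following statement. For every $\eta>0$ there is $k\ge3$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas in $N$ variables in time $2^{(1-\eta)N}N^{\OO(1)}$. The usual grouping of variables gives a lower bound that matches the exponent of $D$ in Thm.~\ref{thm:min}.

\begin{thm}\label{thm:seth}
Assume this hypothesis. For every $\eta\in(0,1)$ there is an even $d\ge4$ with the following property. No bounded-error algorithm finds, for all $f$ of size $(d,T,\tau)$ and all $L$, a negative direction or a point satisfying \eqref{eq:goal} in $D^{1-\eta}(nT\tau L)^{\OO(1)}$ bit operations.
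\end{thm}

\begin{proof}
Choose $k$ for $\eta/2$, and then an integer $r\ge1$ with $(1-\eta)(1+(\lg k)/r)\le1-\eta/2$. Put $q=2^r$ and $d=kq$. Given a $k$-CNF formula, split its $N$ variables into $n=\lceil N/r\rceil$ groups of $r$, adding dummy variables if needed. Encode the assignments of the $i$-th group by $X_i\in\{0,\dots,q-1\}$.

To a literal in the $i$-th group attach $\prod_j(X_i-j)$, where $j$ runs over the $q/2$ values that make it true. For a clause $\mathcal C$, let $p_{\mathcal C}$ be the product of the polynomials of its literals. Put
\[
f=\sum_{i=1}^n\prod_{j=0}^{q-1}(X_i-j)^2+\sum_{\mathcal C}p_{\mathcal C}^2.
\]
Then $\deg f\le d$, $T=n^{\OO(1)}$ and $\tau=\OO(\lg n)$. As $f\ge0$, it has no negative direction.

If the formula is satisfiable, then $f$ has a zero in $[0,q]^n$. Otherwise $f\ge\kappa$ for a rational constant $\kappa=\kappa(k,r)\in(0,1/4)$. Indeed, if $f(x)<\kappa$, then $x$ is within $\kappa^{1/(2q)}$ of a point of $\{0,\dots,q-1\}^n$. At that point some $p_{\mathcal C}$ is a nonzero integer. For small $\kappa$ this gives $|p_{\mathcal C}(x)|\ge1/2$, a contradiction.

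Take $L=\OO(\lg n)$ with $2^{-L}(1+nq^d)<\kappa/2$. A point satisfying \eqref{eq:goal} has $f(p)<\kappa/2$ if the formula is satisfiable, and $f(p)\ge\kappa$ otherwise. Since $D^{1-\eta}=\OO(2^{(1-\eta/2)N})$, the assumed algorithm would contradict the choice of $k$.
\end{proof}

This lower bound concerns the bit model only. It leaves open whether the exact decision of nonnegativity, which takes $\Os(TD)$ arithmetic operations, can also be done in a number of bit operations subquadratic in $D$.

\end{document}
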